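# RIEMANNIAN BANDIT REGRET WITH A MOVING COMPARATOR: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the one-point regret theorem for the Riemannian barrier-proximal method with Dikin exploration (Anonymous, 2026). The algorithm is unchanged and no hypothesis is added. Moving the comparison point together with the query reduces the estimator analysis to one convexity inequality and one Taylor bound, with no Jacobi fields or parallel transport. The fundamental theorem of calculus then handles all hindsight comparators at once, with no shrinkage, covering net, or concentration inequality. Two terms of the original bound disappear. Under the original compact-interior condition, the regret against nonanticipating adversaries is $O(T^{2/3})$ with one query per round and $O(\sqrt T)$ with two, without logarithmic factors.

## 1 INTRODUCTION

In Euclidean space, the bias analysis behind $T^{2/3}$ bandit regret for smooth convex losses takes a few lines (Flaxman et al., 2005; Saha & Tewari, 2011). The mean of the one-point estimator is an average of $\nabla f(x+u)$ over a centered perturbation $u$ of size $\delta$. Convexity gives
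$$\langle\nabla f(x+u),w\rangle\le f(x+u+w)-f(x+u),$$
and averaging over $u$ turns the right side into $f(x+w)-f(x)+O(\delta^2)$. Our aim is to show that this argument also works on a manifold.

Anonymous (2026), cited below as RBCO, introduced an intrinsic barrier-proximal method. Its main theorem states that, under local regularity conditions,
$$\mathrm{Reg}_T\le(c_1H+C_{\rm sm})T\delta^2+c_2\eta T\Big(\frac{dC}{\delta}\Big)^2+\frac{c_3}{\eta}+c_4L\sqrt T+c_5\frac{dC}{\delta}\sqrt{T\log(2T)}+c_6\Big(1+\frac\eta T\Big),\tag{1}$$
where
$$C_{\rm sm}=\frac{d}{(d+2)m_R}\Big(H\beta_1+\frac{L\beta_2}{2}\Big)\tag{2}$$
and the $c_i,\beta_i$ depend only on fixed local data. We know of no other proof of this theorem.

The first obstacle is that $x+u+w$ has no meaning on a manifold. RBCO holds the comparator fixed, forms a parallel-transported defect vector, estimates it through the Jacobi equation, and cancels its leading part by symmetry. We instead replace $x+u+w$ by the endpoint of a geodesic, chosen so that the Euclidean convexity inequality remains exact. There is then no defect to estimate.

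The second obstacle is that the hindsight comparator is random and may lie on the boundary. RBCO shrinks it into the interior and applies Hoeffding's inequality on a net. Our support inequality already holds on the boundary, and we bound the supremum of the noise by an integral of scalar martingales.

**Contributions.**

(1) *A direct support inequality.* The $O(\delta^2)$ estimator error follows from the Euclidean argument, for every comparator in the domain.

(2) *A shorter proof of a sharper bound.* We prove (1) with $c_4=c_5=0$, including for adaptive losses. The proximal telescoping step is RBCO's. It was already short, and we reprove it in full.

(3) *Two-point feedback.* The same proof gives $O(\sqrt T)$ regret with symmetric queries.

Appendix B describes earlier work and the origins of the tools.

## 2 PROBLEM SETUP

Let $\mathcal M$ be a smooth complete Riemannian manifold of dimension $d$. Let $\Omega\subset\mathcal M\times\mathcal M$ be the open set of pairs $(x,z)$ with $z$ outside the cut locus of $x$. We use the following textbook facts (Lee, 2018; Boumal, 2023). On $\Omega$, the logarithm $\mathrm{Log}_xz$ is jointly smooth, $\mathrm{Log}_x$ is a chart with inverse $\mathrm{Exp}_x$, and
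$$V_z(x):=\tfrac12d_{\mathcal M}(x,z)^2=\tfrac12\|\mathrm{Log}_xz\|^2\qquad\text{satisfies}\qquad\nabla V_z(x)=-\mathrm{Log}_xz .$$

The domain $\mathcal K\subset\mathcal M$ is geodesically convex and has nonempty interior $\mathcal K^\circ$. In round $t$ the learner holds a center $x_t$, and the adversary picks $f_t:\mathcal K\to\mathbb R$, possibly using the past. The learner then draws a fresh direction, queries a point $y_t$, and sees $f_t(y_t)$. Write $\mathbb E_t$ for expectation given everything before that draw, including $x_t$ and $f_t$. Performance is measured by
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^Tf_t(y_t)-\inf_{z\in\mathcal K}\sum_{t=1}^Tf_t(z)\Big].$$

**Assumption 1 (Geometry).** $\mathcal K$ has finite diameter $D$, and $\mathcal X\subset\mathcal K^\circ$ is a fixed compact set with $\mathcal X\times\overline{\mathcal K}\subset\Omega$.

**Assumption 2 (Losses).** Each $f_t$ is geodesically convex on $\mathcal K$, and $|f_t|\le C$ at the possible queries. On $\mathcal K^\circ$ it is $C^2$, with $\|\nabla f_t\|\le L$ and $0\preceq\nabla^2f_t\preceq HI$.

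**Assumption 3 (Barrier).** $R:\mathcal K^\circ\to\mathbb R$ is $C^2$, has positive definite Hessian, and tends to infinity at $\partial\mathcal K$.

**Assumption 4 (Interior centers and update tube).** Almost surely $x_1,\dots,x_{T+1}\in\mathcal X$. For a fixed $L_V\ge1$ and every $z\in\mathcal K$, the function $V_z$ is smooth with $\nabla^2V_z\preceq L_VI$ along each minimizing geodesic from $x_t$ to $x_{t+1}$.

Appendix A.1 locates each of these among the hypotheses of RBCO's theorem.

## 3 SELF-CONCORDANT GEOMETRY

RBCO takes $R$ to be self-concordant. Once the centers lie in $\mathcal X$, only compactness is needed. There are constants $0<m_R\le M_R<\infty$ with
$$m_RI\preceq\nabla^2R(x)\preceq M_RI\qquad(x\in\mathcal X).$$
Put $A_x=(\nabla^2R(x))^{-1/2}$, and denote the solid Dikin ellipsoid by
$$\mathcal E_x(\delta)=\{\delta A_xv:\ v\in T_x\mathcal M,\ \|v\|\le1\}.$$
Fix any feasibility radius $\bar\delta>0$, meaning that $\mathrm{Exp}_x\mathcal E_x(\bar\delta)\subset\mathcal K^\circ$ for all $x\in\mathcal X$. Every sufficiently small radius qualifies.

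A constant is called *local* if it depends only on $\mathcal M,\mathcal K,\mathcal X,R,\bar\delta$ and $L_V$. In particular, it does not depend on $T,\eta,\delta$ or the losses.

## 4 ALGORITHM AND ONE-POINT REGRET

**Algorithm 1 (RBCO).** Fix $\eta>0$, $0<\delta\le\bar\delta$ and $x_1$. For $t=1,\dots,T$:

1. Draw $\xi_t$ uniformly from the unit sphere of $T_{x_t}\mathcal M$, and query $y_t=\mathrm{Exp}_{x_t}(\delta A_{x_t}\xi_t)$.
2. Set $g_t=\frac d\delta f_t(y_t)A_{x_t}^{-1}\xi_t$.
3. Choose $x_{t+1}\in\arg\min_{x\in\mathcal K^\circ}\big\{\eta\langle g_t,\mathrm{Log}_{x_t}x\rangle+\frac12d_{\mathcal M}(x_t,x)^2+\frac\eta TR(x)\big\}$.

The minimum is attained because $\overline{\mathcal K}$ is compact and $R$ blows up at the boundary. Write $\bar g_t=\mathbb E_tg_t$, and note that
$$\|g_t\|\le G:=\sqrt{M_R}\,dC/\delta .$$

The following map replaces $x+u+w$. It appears only in the analysis.

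**Definition 1 (Moving comparator).** For $u,w\in T_x\mathcal M$, let
$$\Gamma_x(u,w)=\mathrm{Exp}_{\mathrm{Exp}_xu}\big((d\,\mathrm{Exp}_x)_u\,w\big).$$

By completeness, $\Gamma$ is defined and smooth for all $(x,u,w)$. It satisfies $\Gamma_x(u,0)=\mathrm{Exp}_xu$ and $\Gamma_x(0,w)=\mathrm{Exp}_xw$. Its useful property is that $s\mapsto\Gamma_x(u,sw)$ is a *geodesic* with the same initial point and velocity as $s\mapsto\mathrm{Exp}_x(u+sw)$.

Assumptions 1–4 are in force in all statements below.

**Proposition 1 (Support inequality).** There are local constants $\beta_1,\beta_2$ such that, with $C_{\rm sm}$ as in (2), on every history and for all $z\in\mathcal K$,
$$\mathbb E_tf_t(y_t)-f_t(z)\le\langle\bar g_t,-\mathrm{Log}_{x_t}z\rangle+C_{\rm sm}\delta^2 .$$

**Proposition 2 (Proximal stability, after RBCO).** There is a local constant $K_R$ such that, almost surely, for all $z\in\mathcal K$,
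$$\sum_{t=1}^T\langle g_t,-\mathrm{Log}_{x_t}z\rangle\le\frac{D^2}{2\eta}+L_V\eta TG^2+K_RD+L_VK_R^2\frac\eta T .$$

**Proposition 3 (Uniform noise bound).** There is a local constant $B$ such that
$$\mathbb E\sup_{z\in\mathcal K}\sum_{t=1}^T\langle g_t-\bar g_t,\mathrm{Log}_{x_t}z\rangle\le BG\sqrt T .$$

**Theorem 1 (One-point regret).** Under Assumptions 1–4, against any nonanticipating adversary, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C_{\rm sm}T\delta^2+c_2\eta T\Big(\frac{dC}\delta\Big)^2+\frac{c_3}\eta+c_6\Big(1+\frac\eta T\Big)$$
with local constants $c_2,c_3,c_6$. In particular, (1) holds with $c_4=c_5=0$.

**Corollary 1 (Rate).** If the assumptions hold with fixed data for $\delta\asymp T^{-1/6}$ and $\eta\asymp\delta/(dC\sqrt T)$, then $\mathrm{Reg}_T=O(T^{2/3})$.

*Proof.* The first term is $O(T^{2/3})$, the next two are $O(dC\sqrt T/\delta)=O(T^{2/3})$, and the last is bounded. □

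Theorem 1 is obtained by adding the three propositions. Appendices A.2 and A.3 contain the entire proof, and Table 1 compares it with the original.

Table 1: The devices used by the two proofs.

| Step | RBCO | This paper |
|---|---|---|
| Bias and support | Transported defect, Jacobi equation, two derivatives of the logarithm, gradient splitting (Lemmas 4–6) | Convexity along $\Gamma$ and one Taylor bound |
| Center update | Squared-distance telescoping (Lemma 8) | The same |
| Boundary comparator | Shrinkage toward the analytic center (Lemma 10) | Not needed |
| Adaptive comparator | Net, exponential moments, discretization error (Lemma 11) | One integral identity and a variance |

**Remark 1.** RBCO's Lemma 6 asserts the existence of geometric constants $\beta_1,\beta_2$, and our proof produces different values from its proof. Nothing is lost by this. The optional Appendix A.5 shows that our $C_{\rm sm}$ can be replaced by $c_1H$ with $c_1$ local. Hence (1) holds for every nonnegative choice of $\beta_1,\beta_2$.

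## 5 TWO-POINT EXTENSION

In RBCO's two-point variant, the learner queries $y_t^\pm=\mathrm{Exp}_{x_t}(\pm\delta A_{x_t}\xi_t)$, pays the average of the two losses, and updates with
$$g_t^{(2)}=\frac d{2\delta}\big(f_t(y_t^+)-f_t(y_t^-)\big)A_{x_t}^{-1}\xi_t .$$
Let $G_2$ be an almost sure bound on the dual barrier norm $\|A_{x_t}g_t^{(2)}\|$. The two queries are joined in $\mathcal K^\circ$ by a geodesic of length at most $2\delta/\sqrt{m_R}$, so $G_2=dL/\sqrt{m_R}$ is always valid.

**Theorem 2 (Two-point regret).** Under Assumptions 1–4, with the constants of Theorem 1,
$$\mathrm{Reg}_T^{(2)}\le C_{\rm sm}T\delta^2+c_2\eta TG_2^2+\frac{c_3}\eta+c_6\Big(1+\frac\eta T\Big).$$
This is $O(\sqrt T)$ when $\eta\asymp1/(G_2\sqrt T)$ and $\delta=O(T^{-1/4})$.

## 6 LIMITATIONS AND CONCLUSION

Like the original theorem, ours assumes that the centers stay in a fixed compact interior set. This is a strong condition, and we do not show that the algorithm enforces it.

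Our constants come from compactness and are not optimized. They involve more derivatives of the geometry than RBCO's: three of the exponential map and, in $B$, up to $d$ of the logarithm. These are automatically bounded on the compact sets in question, and the losses need only be $C^2$. However, $B$ may grow quickly with $d$, so the improvement we claim concerns $T$ and not the dimension.

In this setting, Riemannian bandit regret needs no explicit curvature computation. Once $x+u+w$ is replaced by $\Gamma_x(u,w)$, convexity and Taylor's theorem do the same work as in Euclidean space.

## A PROOFS

### A.1 Verifying Assumptions

This subsection only matches hypotheses. No result of RBCO is used in the proofs that follow.

RBCO's Theorem 1, with the conventions opening its Appendix A.2, places all centers and update endpoints in a fixed compact subset of $\mathcal K^\circ$. It places the update geodesics and the comparator shrinkage paths in one compact tube, independent of $T$, on which the relevant logarithms are smooth. Every point of $\mathcal K$ is a limit of points on these paths, so the tube contains $\overline{\mathcal K}$. This gives Assumption 1. Together with the bound $L_V$ fixed there, it also gives Assumption 4.

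Our Assumption 2 combines RBCO's Assumption 2 with the $C^2$ hypothesis of its Lemma 6, which its theorem imposes. Our Assumption 3 is part of its definition of a barrier, and $\bar\delta$ may be taken to be its feasibility radius. We do not use its self-concordance inequalities or its bound on barrier growth along comparator paths.

### A.2 Local Geometric Lemmas

The set $Q=\{(x,u):x\in\mathcal X,\ u\in\mathcal E_x(\bar\delta)\}$ is compact, and on it $\Gamma_x(u,0)$ lies in the open set $\mathcal K^\circ$. Hence there is a local constant $\theta\in(0,1]$ such that
$$\Gamma_x(u,w)\in\mathcal K^\circ\qquad\text{whenever }(x,u)\in Q,\ \|w\|\le\theta D.\tag{3}$$
Over this compact set of triples and all unit vectors $e\in T_x\mathcal M$, let $b_1$ and $b_2$ bound the speed and the covariant acceleration of $s\mapsto\Gamma_x(u+se,w)$ at $s=0$.

**Lemma 1 (Averaging bias).** Let $f$ satisfy Assumption 2, let $x\in\mathcal X$, and let $\|w\|\le\theta D$. For every mean-zero random vector $u\in\mathcal E_x(\delta)$,
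$$\big|\mathbb Ef(\Gamma_x(u,w))-f(\mathrm{Exp}_xw)\big|\le\varepsilon:=\frac{(b_1^2H+b_2L)\,\delta^2}{2m_R}.$$

*Proof.* Along any smooth curve $\gamma$ in $\mathcal K^\circ$,
$$(f\circ\gamma)''=\nabla^2f[\dot\gamma,\dot\gamma]+\langle\nabla f,\nabla_{\dot\gamma}\dot\gamma\rangle .$$
So the Euclidean Hessian of $u\mapsto f(\Gamma_x(u,w))$ has norm at most $b_1^2H+b_2L$ on $\mathcal E_x(\delta)$. Expand this function at $u=0$. The constant term is $f(\mathrm{Exp}_xw)$, the linear term has mean zero, and the remainder is at most $\varepsilon$ in absolute value because $\|u\|^2\le\delta^2/m_R$. □

*Proof of Proposition 1.* Fix the history and drop the index $t$. Put $F=f\circ\mathrm{Exp}_x$, and let $u$ be uniform on $\mathcal E_x(\delta)$. For $v$ uniform on the unit ball and $\xi$ uniform on the unit sphere, the divergence theorem says $\mathbb E\nabla\phi(v)=d\,\mathbb E[\phi(\xi)\xi]$ for every $C^1$ function $\phi$. Taking $\phi(v)=F(\delta A_xv)$ gives
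$$\bar g=\mathbb E\nabla F(u).$$

Let $z\in\mathcal K$ and $w=\theta\,\mathrm{Log}_xz$. By (3), the geodesic $s\mapsto\Gamma_x(u,sw)$, $0\le s\le1$, lies in $\mathcal K^\circ$. Along it $f$ is convex, with initial slope $\langle\nabla F(u),w\rangle$. Therefore
$$\langle\nabla F(u),w\rangle\le f(\Gamma_x(u,w))-f(\Gamma_x(u,0)).$$
Average over $u$, apply Lemma 1 to both terms on the right, and use convexity on the geodesic from $x$ to $z$:
$$\theta\langle\bar g,\mathrm{Log}_xz\rangle\le f(\mathrm{Exp}_xw)-f(x)+2\varepsilon\le\theta\big(f(z)-f(x)\big)+2\varepsilon .$$
Lemma 1 with $w=0$ and the perturbation $\delta A_x\xi$ also gives $\mathbb Ef(y)\le f(x)+\varepsilon$. Hence
$$\mathbb Ef(y)-f(z)\le\langle\bar g,-\mathrm{Log}_xz\rangle+3\varepsilon/\theta .$$
Finally, $3\varepsilon/\theta=C_{\rm sm}\delta^2$ for $\beta_1=\frac{3(d+2)b_1^2}{2d\theta}$ and $\beta_2=\frac{3(d+2)b_2}{d\theta}$. □

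*Proof of Proposition 2.* In the chart $v=\mathrm{Log}_{x_t}x$, the update minimizes
$$\eta\langle g_t,v\rangle+\tfrac12\|v\|^2+\tfrac\eta TR(\mathrm{Exp}_{x_t}v)$$
over an open set. Its minimizer $v_t=\mathrm{Log}_{x_t}x_{t+1}$ therefore satisfies
$$v_t=-\eta(g_t+p_t/T),\qquad\|p_t\|\le K_R:=\max_{x,x'\in\mathcal X}\big\|\nabla(R\circ\mathrm{Exp}_x)(\mathrm{Log}_xx')\big\|,$$
where $p_t=\nabla(R\circ\mathrm{Exp}_{x_t})(v_t)$. Taylor's theorem along the update geodesic gives
$$V_z(x_{t+1})\le V_z(x_t)-\langle v_t,\mathrm{Log}_{x_t}z\rangle+\tfrac{L_V}2\|v_t\|^2 .$$
Substituting for $v_t$ and dividing by $\eta$,
$$\langle g_t,-\mathrm{Log}_{x_t}z\rangle\le\frac{V_z(x_t)-V_z(x_{t+1})}\eta+\frac{K_RD}T+L_V\eta\Big(G^2+\frac{K_R^2}{T^2}\Big).$$
Sum over $t$ and use $0\le V_z\le D^2/2$ on $\mathcal X$. □

*Proof of Proposition 3.* Since $\mathcal X$ is compact, $U=\{z:\mathcal X\times\{z\}\subset\Omega\}$ is an open neighborhood of $\overline{\mathcal K}$. Identify $U$ with an open subset of $\mathbb R^d$ through $\mathrm{Log}_o$, for a fixed $o\in\mathcal X$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ on $\overline{\mathcal K}$. For $x\in\mathcal X$, define
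$$k(x,s)=\partial_{s_1}\cdots\partial_{s_d}\big[\chi(s)\,\mathrm{Log}_xs\big]\in T_x\mathcal M,$$
extended by zero to $s\in\mathbb R^d$. The function $\bar k(s)=\max_{x\in\mathcal X}\|k(x,s)\|$ is continuous with compact support, so $B=\int\bar k(s)\,ds$ is a finite local constant.

Integrating once in each coordinate gives $\mathrm{Log}_xz=\int_{s\le z}k(x,s)\,ds$ for $z\in\mathcal K$, where $s\le z$ is meant coordinatewise. With $\zeta_t=g_t-\bar g_t$, it follows that
$$\sup_{z\in\mathcal K}\sum_t\langle\zeta_t,\mathrm{Log}_{x_t}z\rangle\le\int_{\mathbb R^d}\Big|\sum_t\langle\zeta_t,k(x_t,s)\rangle\Big|\,ds .$$
For fixed $s$, the summands on the right are martingale differences, hence orthogonal in $L^2$. Each has second moment at most $G^2\bar k(s)^2$, because $\mathbb E_t\|\zeta_t\|^2\le\mathbb E_t\|g_t\|^2\le G^2$. The integrand thus has expectation at most $G\sqrt T\,\bar k(s)$, and Tonelli's theorem finishes the proof. □

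### A.3 Proof of the One-Point Regret Theorem

*Proof of Theorem 1.* By the tower property and Proposition 1,
$$\begin{aligned}\mathrm{Reg}_T&=\mathbb E\sup_{z\in\mathcal K}\sum_t\big(\mathbb E_tf_t(y_t)-f_t(z)\big)\\&\le C_{\rm sm}T\delta^2+\mathbb E\sup_{z\in\mathcal K}\sum_t\langle g_t,-\mathrm{Log}_{x_t}z\rangle+\mathbb E\sup_{z\in\mathcal K}\sum_t\langle g_t-\bar g_t,\mathrm{Log}_{x_t}z\rangle .\end{aligned}$$
Apply Propositions 2 and 3, and use $BG\sqrt T\le\eta TG^2+B^2/(4\eta)$. Since $G^2=M_R(dC/\delta)^2$, the theorem follows with
$$c_2=(L_V+1)M_R,\qquad c_3=\frac{D^2}2+\frac{B^2}4,\qquad c_6=K_RD+L_VK_R^2.\qquad\square$$

### A.4 Proof of the Two-Point Result

*Proof of Theorem 2.* The directions $\xi_t$ and $-\xi_t$ have the same law. So the two-point estimator and the charged loss have the same conditional means as their one-point counterparts, and Proposition 1 applies to them. Propositions 2 and 3 use only the update rule and a bound on the estimator norm, which is now $G=\sqrt{M_R}\,G_2$. Conclude as in Appendix A.3. □

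### A.5 Removing the Gradient Bound from the Smoothing Term

This refinement supports Remark 1. The proofs above do not depend on it.

**Proposition 4.** There is a local constant $c_*$ such that Lemma 1 holds with $c_*H$ in place of $L$. Consequently, Proposition 1 and both theorems hold with $c_1H$ in place of $C_{\rm sm}$, for a local constant $c_1$.

*Proof.* Fix $o\in\mathcal X$. The set $\mathrm{Log}_o\mathcal K$ is star-shaped about $0$, and hence so is its interior. Thus minimizing geodesics from $o$ to points of $\mathcal K^\circ$ stay in $\mathcal K^\circ$. For $p\in T_o\mathcal M$, put $a_p=\langle p,\mathrm{Log}_o(\cdot)\rangle$ and define the seminorm
$$N(p)=\sup_\gamma\big|a_p(\gamma(0))-2a_p(\gamma(\tfrac12))+a_p(\gamma(1))\big|,$$
where $\gamma:[0,1]\to\mathcal K^\circ$ ranges over geodesics of length at most $D$. If $N(p)=0$, then $\nabla^2a_p=0$ on $\mathcal K^\circ$.

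Taylor's theorem gives $|f-f(o)-a_{\nabla f(o)}|\le HD^2/2$ on $\mathcal K^\circ$. The second differences of $f$ along the geodesics above lie in $[0,HD^2/4]$. Hence $N(\nabla f(o))\le3HD^2$. Norms on the finite-dimensional space $T_o\mathcal M/\ker N$ are equivalent, so some $p\in\ker N$ satisfies $\|\nabla f(o)-p\|\le cH$, with $c$ local.

The function $f-a_p$ has the same Hessian as $f$, and its gradient at $o$ is $\nabla f(o)-p$. Its gradient is therefore bounded on $\mathcal K^\circ$ by $c_*H$, where $c_*=c+D$.

Since $a_p$ is affine along geodesics in $\mathcal K^\circ$, we have $a_p(\mathrm{Exp}_xu)=a_p(x)+\langle\nabla a_p(x),u\rangle$ on $Q$. Differentiating in the direction $w$ and following the geodesic $s\mapsto\Gamma_x(u,sw)$ gives
$$a_p(\Gamma_x(u,w))=a_p(x)+\langle\nabla a_p(x),u+w\rangle .$$
This is affine in $u$, so the Hessian in the proof of Lemma 1 can be computed from $f-a_p$. Its norm is at most $b_1^2H+b_2c_*H$. □

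## B RELATED WORK AND POSITIONING

Euclidean bandit optimization supplies the model for the proof. The divergence identity for the one-point estimator is used by Flaxman et al. (2005). Dikin exploration comes from Abernethy et al. (2012), and Saha & Tewari (2011) combine the two for smooth losses. Squared-distance telescoping is the argument of Zinkevich (2003), with a Riemannian counterpart in Zhang & Sra (2016).

On manifolds, the closest work is RBCO. The algorithm, the theorem, and the division into support, stability and noise terms are due to it. So are the idea of comparing with the unsmoothed value $f_t(z)$ and the proof of Proposition 2. Wang et al. (2023) analyze bandit feedback under homogeneity or symmetry assumptions, and Wang & Shi (2026) survey the area. For the tangent-sphere estimator and Lipschitz losses, Sahinoglu & Shahrampour (2025, Lemma V.1) prove a support inequality with error $O(\delta)$. Cai et al. (2026, Lemma 4.3) extend it to strongly convex losses. An error of that order would give only $T^{3/4}$ in the one-point balance of Corollary 1.

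The tools used here also have precedents. The map $\Gamma$ is a variant of the double exponential of Gavrilov (2007); see also Pennec (2019). That map carries $w$ by parallel transport. We use the differential of $\mathrm{Exp}_x$ because it is what the divergence identity produces. Approximate preservation of convexity under tangent-space averaging goes back to Greene & Wu (1973). The mixed-derivative identity in Proposition 3 is the one behind the Koksma–Hlawka inequality (Hlawka, 1961). It is an elementary Sobolev embedding, and the link between such embeddings and maximal inequalities is well known; see Kühn & Schilling (2022) for references. Proposition 4 follows the pattern of Bramble & Hilbert (1970).

What this paper adds is the moving-comparator proof of the support inequality and the use of the integral identity for the hindsight comparator. Together they shorten the proof of (1) and remove its shrinkage and logarithmic terms.
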